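\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\title{Universal Markov Attacks in Linear-Quadratic Games-in-Games:\\ Exact Riccati Duality and Dimension-Free Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best disturbance attenuation level that a causal, possibly nonlinear, controller can guarantee for a continuous-time linear system whose regime transitions are steered by a fully informed attacker. We assume finitely many regimes and actions, full state information and positive definite state weights, and we measure the gain from the initial state and the disturbance together. The optimal level equals the supremum of the coupled-Riccati levels of ordinary Markov jump systems in which the attacker has finite memory and never sees the state. This supremum can be approached without looking at the plant. We construct finite Markov chains $\cU_m$, depending only on the admissible rates, whose level is within a factor $1+C/m$ of the optimum for every plant of every dimension. The constant $C$ depends only on bounds for the plant data, the rates and the level. The Riccati solution on $\cU_m$ also yields an explicit near-optimal static feedback. Under the same bounds, a finite plant-independent list of chains solves to any relative accuracy the bilevel game in which a stabilizer also acts on the rates, provided that the stabilizer is a state-blind automaton with a fixed clock rate and arbitrary finite memory. The chains are very large, but their size does not depend on the dimension.
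\end{abstract}

\section{Introduction}

Markov jump linear systems are the standard model of a plant whose operating regime changes at random. When the generator of the regime is known, their robust control is well understood: the optimal attenuation level is the solvability threshold of a system of coupled Riccati equations, and linear feedback suffices \cite{PB,CFT}. In security applications the generator is itself under attack. The games-in-games architecture \cite{ZB,PZ} describes this situation by two nested conflicts. A controller opposes a disturbance in the inner layer, and a stabilizer and an attacker contest the transition rates in the outer layer.

Pan and Zhu \cite{PZ} reduce the linear-quadratic (LQ) case to a Riccati--Metzler flow by letting the outer players react to time and regime only. Nothing obliges a real attacker to ignore the state, however. Against one who watches it, the value is in general not quadratic. It is governed by a Hamilton-Jacobi-Isaacs (HJI) system on $\mathbb{R}^n$ whose Hamiltonian is neither convex nor concave in the gradient. It is then unclear whether coupled Riccati equations describe the true game, and whether that game can be solved in high dimension.

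The same difficulty is familiar for switched systems. Without a controller, the worst-case gain is characterized by common storage functions \cite{HH}, and McEneaney's max-plus method approximates the value by a maximum of Riccati quadratic forms \cite{McE}. With a controller, Lee and Dullerud \cite{LD} give an exact discrete-time hierarchy of matrix inequalities for linear path-dependent designs. For nonlinear designs there are discrete-time stabilizability criteria in terms of norms \cite{HSL,ADG}, and bounds on the worst-case cost from path-complete graphs \cite{NBBJ}. For finitely many \emph{fixed} models, minimax LQ control reduces to one extended Riccati equation with least favourable weights \cite{MCP}. We know of no exact Riccati characterization, and no dimension-free approximation, of the optimal nonlinear attenuation level when control, disturbance and adversarial switching act together.

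We obtain three results, all for finitely many regimes and actions, full state information and positive definite state weights.
\begin{enumerate}
\item \emph{Exact duality} (Theorem~\ref{thm:dual}). The optimal level against a fully informed attacker is the supremum of the Riccati levels of finite Markov chains, which we call lifts. Above this level, the value function is the upper envelope of their Riccati quadratic forms.

\item \emph{A universal chain} (Theorem~\ref{thm:univ}). One explicit lift $\cU_m$ is least favourable up to a factor $1+C/m$ for all plants with bounded data and bounded level, in all dimensions at once. For fixed accuracy and bounds, near-optimal nonlinear synthesis thus reduces to semidefinite programming with a fixed number of $n\times n$ unknowns.

\item \emph{The bilevel game} (Theorem~\ref{thm:bilevel}). Let the stabilizer use any state-blind finite automaton with a given clock rate. Under the same bounds, a finite list of chains, fixed before the plant is known, gives the value and a near-optimal defence to any prescribed relative accuracy.
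\end{enumerate}

Section~\ref{sec:problem} sets up the game and Section~\ref{sec:dual} proves the duality. Section~\ref{sec:univ} constructs the universal chain. Section~\ref{sec:bilevel} adds the stabilizer, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}

We first fix the stabilizer's policy and absorb it into the rates. It becomes a decision variable in Section~\ref{sec:bilevel}.

\begin{definition}[Arena and plant]
An \emph{arena} consists of a finite set $\cI$ of regimes, disjoint nonempty finite action sets $\cA_i$, and rates $\mu_{aj}\ge0$ for $a\in\cA_i$ and $j\ne i$, with $\sum_j\mu_{aj}\le\Lambda$. A \emph{plant} of dimension $n$ assigns matrices $(A_a,B_a,D_a,Q_a)$ to each action. The state obeys
\begin{equation}\label{eq:dyn}
\dot X_t=A_{a_t}X_t+B_{a_t}u_t+D_{a_t}w_t,\qquad X_0=x\in\mathbb{R}^n .
\end{equation}
\end{definition}

In \cite{PZ} the matrices depend on the regime only. An arena with one regime and several actions is a system under arbitrary switching. A positive definite control weight can be absorbed into $B_a$.

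\begin{assumption}[Bounded plant]\label{ass}
$Q_a\succ0$, and the operator norms of $A_a,B_a,D_a,Q_a,Q_a^{-1}$ are at most $c$.
\end{assumption}

We call such a plant \emph{$c$-bounded} and assume this throughout. The input dimensions are arbitrary.

\begin{definition}[Attacks, controllers and levels]
An \emph{attack} from regime $i$ is given on a filtered probability space by
\begin{itemize}
\item a regime process $I_t$ with $I_0=i$, which jumps to $j\ne I_t$ with intensity $\mu_{a_tj}$;
\item progressively measurable processes $a_t\in\cA_{I_t}$ and $w_t$, with $\E\int_0^T|w|^2<\infty$ for all $T$.
\end{itemize}
A \emph{controller} is a measurable causal rule that produces a locally square integrable $u$ from $x$ and the history of $(I,a,w)$. Put
\[
J^\gamma_T=\E\int_0^T\bigl(X^\top Q_aX+|u|^2-\gamma^2|w|^2\bigr)dt,\qquad
V_i^\gamma(x)=\inf_{\text{controllers}}\ \sup_{\text{attacks},\,T}J_T^\gamma .
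\]
A controller \emph{attains the level} $\gamma$ if $J^\gamma_T\le\gamma^2|x|^2$ for all $i$, $x$, $T$ and all attacks. The \emph{optimal level} is
\[
\gamma^*=\inf\{\gamma>0:\ V^\gamma_i(x)\le\gamma^2|x|^2\text{ for all }i,x\}.
\]
\end{definition}

The attack is chosen after the controller, so it can react to the state. The level $\gamma^*$ is the $H_\infty$ level with transients \cite{KNP}. The level without a prescribed initial weight is $\gamma_\infty=\inf\{\gamma>0:V^\gamma\text{ is finite}\}\le\gamma^*$.

\begin{definition}[Lift]
A \emph{lift} $L$ is a Markov chain on a finite set $S$ with generator $G$, in which each state $s$ carries a regime $i(s)$ and an action $a(s)\in\cA_{i(s)}$. The sets $S_j=\{s:i(s)=j\}$ are nonempty, and
\[
\sum_{s'\in S_j}G_{ss'}=\mu_{a(s)j}\qquad(j\ne i(s)).
\]
The rates within each $S_j$ are unrestricted.
\end{definition}

A lift is a randomized switching strategy with finite memory that ignores the state. Disjoint unions of lifts are lifts. Each lift turns \eqref{eq:dyn} into an ordinary Markov jump system, with Riccati operators
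\[
\cR_a^\gamma(P)=Q_a+A_a^\top P+PA_a-P\bigl(B_aB_a^\top-\gamma^{-2}D_aD_a^\top\bigr)P,\qquad
\cH^\gamma(P)_s=\cR^\gamma_{a(s)}(P_s)+\sum_{s'}G_{ss'}P_{s'} .
\]
Inequalities between families $P=(P_s)$ of symmetric matrices are componentwise. The \emph{flow} of $L$ is the solution of $\dot P=\cH^\gamma(P)$, $P(0)=0$. The \emph{level} of $L$ is
\[
\gamma(L)=\inf\{\gamma>0:\ \cH^\gamma(P)\preceq0\text{ for some }0\prec P\preceq\gamma^2\Id\}.
\]
We write $\gamma_\infty(L)$ for the same infimum without the constraint $P\preceq\gamma^2\Id$.

\section{Cross-Layer Riccati Duality}\label{sec:dual}

\subsection{Inner Layer: A Fixed Lift}

The comparison and convexity properties below are classical for coupled Riccati equations \cite{AFIJ,CFT}. We prove them in order to have constants that do not depend on the lift. Put $Y_s=P_s^{-1}$ and $\theta=\gamma^{-2}$. Then $Y_s\cH^\gamma(P)_sY_s$ equals
\begin{equation}\label{eq:Y}
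\cY(Y,\theta)_s=Y_sQY_s+AY_s+Y_sA^\top-BB^\top+\theta DD^\top+\sum_{s'}G_{ss'}Y_sY_{s'}^{-1}Y_s,
\end{equation}
with the plant evaluated at $a(s)$. The term $s'=s$ is linear and the others have nonnegative coefficients, so $\cY$ is jointly matrix-convex for $Y\succ0$. By Schur complements, $\gamma(L)^{-2}$ is the value of a semidefinite program, namely to maximize $\theta$ subject to $Y\succeq\theta\Id$ and $\cY(Y,\theta)\preceq0$.

We also use a scaling inequality. For $0<\lambda\le1$,
\begin{equation}\label{eq:scale}
\cR_a^\gamma(\lambda P)=\lambda\cR_a^{\gamma/\sqrt\lambda}(P)+(1-\lambda)Q_a+\lambda(1-\lambda)PB_aB_a^\top P
\ \succeq\ \lambda\cR_a^{\gamma/\sqrt\lambda}(P)+\frac{1-\lambda}{c}\Id .
\end{equation}
The same inequality holds for $\cH$, because the coupling is linear.

\begin{lemma}[The flow of a lift]\label{lem:flow}
\begin{enumerate}
\item[(i)] The flow is nondecreasing in $t$ and nonincreasing in $\gamma$. If $\tilde P\succeq0$ and $\cH^\gamma(\tilde P)\preceq0$, the flow is global and $P(t)\preceq\tilde P$. A bounded flow converges to a solution $P^\gamma$ of $\cH^\gamma(P^\gamma)=0$. We then say that $P^\gamma$ \emph{exists}.
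\item[(ii)] There is $\kappa=\kappa(c)>0$ such that $P(t)\succeq\kappa\Id$ for all $t\ge1$ at which the flow is defined.
\item[(iii)] If $P^{\gamma_0}$ and $P^{\gamma_1}$ exist and $\gamma^{-2}=(1-\tau)\gamma_1^{-2}+\tau\gamma_0^{-2}$ with $0\le\tau<1$, then $P^\gamma$ exists and $P^\gamma\preceq P^{\gamma_1}/(1-\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a subsolution and $\tilde P$ a supersolution of the differential equation. Their difference $\Delta=\tilde P-P$ satisfies
\[
\dot\Delta_s\succeq M_s^\top\Delta_s+\Delta_sM_s+\sum_{s'}G_{ss'}\Delta_{s'},\qquad
M_s=A-\tfrac12(BB^\top-\gamma^{-2}DD^\top)(P_s+\tilde P_s).
\]
This linear system preserves positive semidefiniteness, since $G$ has nonnegative off-diagonal entries. Comparing the flow with $0$, with its time shifts, with the flow at another level and with the constant $\tilde P$ gives (i).

For (ii), compare with $p(t)\Id$, where $\dot p=1/c-2cp-c^2p^2$ and $p(0)=0$, and take $\kappa=p(1)$.

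For (iii), let $Y=(1-\tau)(P^{\gamma_1})^{-1}+\tau(P^{\gamma_0})^{-1}$. Convexity of \eqref{eq:Y} gives $\cH^\gamma(Y^{-1})\preceq0$. Also $Y^{-1}\preceq P^{\gamma_1}/(1-\tau)$, so (i) applies.
\end{proof}

It follows that
\begin{equation}\label{eq:level}
\gamma>\gamma(L)\ \Rightarrow\ P^\gamma\preceq\gamma^2\Id,\qquad
P^\gamma\preceq\beta\Id\ \Rightarrow\ \gamma(L)\le\max\{\gamma,\sqrt\beta\},\qquad
\gamma(L)^2\ge\kappa .
\end{equation}
The next lemma shows that a horizon of fixed length nearly decides the level, whatever the lift and the dimension.

\begin{lemma}[A finite horizon suffices]\label{lem:window}
Suppose that the flow at level $\gamma$ exists on $[0,T]$, with $T>1$ and $P(T)\preceq\beta\Id$. If $0<\lambda\le1-\dfrac{c\beta^2}{\kappa(T-1)}$, then $P^{\gamma/\sqrt\lambda}$ exists and is at most $P(T)/\lambda$.
\end{lemma}

\begin{proof}
The inverse $Y(t)=P(t)^{-1}$ satisfies $\cY(Y,\gamma^{-2})=-\dot Y$. Let $\bar Y$ be its average over $[1,T]$. By convexity,
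\[
\cY(\bar Y,\gamma^{-2})\preceq\frac{Y(1)-Y(T)}{T-1}\preceq\frac{\Id}{\kappa(T-1)} .
\]
Since $Y$ is nonincreasing, $\bar P=\bar Y^{-1}\preceq P(T)$. Hence
\[
\cH^\gamma(\bar P)\preceq\frac{\beta^2}{\kappa(T-1)}\Id\preceq\frac{1-\lambda}{c}\Id .
\]
Applying \eqref{eq:scale} to $\bar P/\lambda$ gives $\cH^{\gamma/\sqrt\lambda}(\bar P/\lambda)\preceq0$. Lemma~\ref{lem:flow}(i) finishes the proof.
\end{proof}

\begin{lemma}[An oblivious attack]\label{lem:lower}
Suppose that the flow of $L$ at level $\gamma$ exists on $[0,T]$. For each $s$ and $x$ there is one attack from $i(s)$ under which $J_T^\gamma\ge x^\top P_s(T)x$ for every controller.
\end{lemma}

\begin{proof}
Run the chain $s_t$ from $s$, and put $a_t=a(s_t)$ and $\Pi_t=P_{s_t}(T-t)$. Let $X^*$ solve \eqref{eq:dyn} with the inputs $u^*=-B^\top p$ and $w=\gamma^{-2}D^\top p$, where $p=\Pi X^*$. Set $w=0$ after time $T$. This $w$ is bounded and depends on the chain only.

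The Riccati equation gives $dp=-(QX^*+A^\top p)\,dt+dM$ with a square integrable martingale $M$, and $p_T=0$. Let $u$ be any control, with state $X$. We may assume $\E\int_0^T|u|^2<\infty$, as otherwise $J_T^\gamma=\infty$. The product rule for $p^\top X$ yields
\[
x^\top P_s(T)x=\E\int_0^T\bigl(X^{*\top}QX+u^{*\top}u-\gamma^2|w|^2\bigr)dt .
\]
Subtract this identity for $u=u^*$ from twice the identity for $u$. The result is
\[
J_T^\gamma=x^\top P_s(T)x+\E\int_0^T\bigl((X-X^*)^\top Q(X-X^*)+|u-u^*|^2\bigr)dt .\qedhere
\]
\end{proof}

\subsection{Outer Layer: Grafting and Feedback}

In this subsection $C$ denotes constants that depend only on $c$, $\Lambda$, a bound $\beta$ on the matrices involved, and a lower bound on $\gamma$.

Lifts can be enlarged one state at a time. Choose an action $a\in\cA_i$, a probability vector $\pi$ on $S_i$, states $t_j\in S_j$ for $j\ne i$, and $h\in(0,1]$. To \emph{graft} is to add a state $*$ with action $a$ that jumps to $s\in S_i$ at rate $\pi_s/h$ and to $t_j$ at rate $\mu_{aj}$. No state jumps to $*$, so the old components of the flow are unchanged.

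For a unit vector $x$ and real numbers $\omega=(\omega_j)$, define
\begin{equation}\label{eq:Phi}
\Phi_a(P;x,\omega)=x^\top\cR^\gamma_a(P)x+\sum_{j\ne i}\mu_{aj}(\omega_j-x^\top Px).
\end{equation}
This is the HJI Hamiltonian at the gradient $2Px$. It depends on $P$ only through $Px$, and is a polynomial of degree at most two in that vector.

\begin{lemma}[Grafting]\label{lem:graft}
Suppose that $P=P^\gamma$ exists for the enlarged lift and is at most $\beta\Id$. Put $\bar P=\sum_s\pi_sP_s$ and $\omega_j=x^\top P_{t_j}x$. Then, for $|x|=1$,
\[
x^\top P_*x\ge x^\top\bar Px+h\,\Phi_a(\bar P;x,\omega)-Ch^2 .
\]
\end{lemma}

\begin{proof}
The equation at $*$ reads $P_*=\bar P+hF(P_*)$, where $F(R)=\cR_a^\gamma(R)+\sum_j\mu_{aj}(P_{t_j}-R)$. On the ball of radius $\beta$, the map $F$ is bounded and Lipschitz in operator norm with constant $C$. So $\|P_*-\bar P\|\le Ch$, and then $\|P_*-\bar P-hF(\bar P)\|\le Ch^2$.
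\end{proof}

Grafting turns a mixture of Riccati solutions into an approximate Riccati solution. This will give the HJI inequality at the corners of the envelope
\[
W_i^\gamma(x)=\sup_L\ \max_{s\in S_i}\ x^\top P_s^\gamma x ,
\]
where the relevant gradients are mixtures. A similar convexification of gradients appears in the theory of semiconcave solutions of Hamilton-Jacobi equations \cite{Ber}.

Given a lift, its solution $P=P^\gamma$ and an integer $k\ge2$, put $q_s(x)=x^\top P_sx$ and define the feedback
\begin{equation}\label{eq:fb}
u=-B_a^\top\Pi_i(x)\,x,\qquad
\Pi_i(x)=\frac{\sum_{s\in S_i}q_s(x)^{k-1}P_s}{\sum_{s\in S_i}q_s(x)^{k-1}} ,
\end{equation}
with $u=0$ at $x=0$. It is smooth off the origin and homogeneous of degree one, hence globally Lipschitz. It uses the state, the regime and $B_a$, and does not use the memory of any lift.

\begin{proposition}[Verification]\label{prop:fb}
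Suppose that $P^\gamma$ exists and is at most $\beta\Id$ for every lift. Let $\delta\in(0,1]$, and let one lift satisfy
\[
\max_{s\in S_i}q_s(x)\ge W_i^\gamma(x)-\delta|x|^2\qquad\text{for all }i,x.
\]
Take $k\ge\max\{2,\delta^{-1}\log|S|\}$. There is $C$ such that, if $\lambda=1-C\sqrt\delta>0$, the feedback \eqref{eq:fb} gives $J_T^{\gamma/\sqrt\lambda}\le W_i^\gamma(x)/\lambda$ for all $T$ and all attacks.
\end{proposition}

\begin{proof}
Let $v_i=(\sum_{s\in S_i}q_s^k)^{1/k}$, which is $C^1$. Then
\[
\nabla v_i=2\sigma\,\Pi_i(x)x,\qquad v_i=\sigma\,x^\top\Pi_i(x)x,\qquad
\sigma=v_i^{1-k}\sum_{s\in S_i}q_s^{k-1}.
\]
By monotonicity of $\ell^p$ norms and H\"older's inequality, $1\le\sigma\le|S|^{1/k}\le e^\delta$.

Fix $|x|=1$ and write $\Pi=\Pi_i(x)$. The numbers $v_j(x)$, $\max_{S_j}q_s(x)$ and $W_j^\gamma(x)$ differ by at most $C\delta$. In particular $x^\top\Pi x\ge W_i^\gamma(x)-C\delta$. For $a\in\cA_i$, graft a state using the weights of \eqref{eq:fb}, the step $h=\sqrt\delta$, and states $t_j$ that maximize $q_s(x)$ over $S_j$. The result is a lift, so $x^\top P_*x\le W_i^\gamma(x)$. Lemma~\ref{lem:graft} therefore gives
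\[
\Phi_a\bigl(\Pi;x,(v_j(x))_j\bigr)\le C\sqrt\delta .
\]
Insert $u=-B_a^\top\Pi x$, maximize over $w$, and use $|\sigma-1|\le C\delta$. For all $w$,
\[
x^\top Q_ax+|u|^2-\gamma^2|w|^2+\nabla v_i^\top(A_ax+B_au+D_aw)+\sum_{j\ne i}\mu_{aj}(v_j-v_i)
\le C\sqrt\delta\,|x|^2\le(1-\lambda_0)\,x^\top Q_ax ,
\]
where $\lambda_0=1-cC\sqrt\delta$. By homogeneity and continuity this holds for all $x$.

The closed loop satisfies $\E\sup_{t\le T}|X_t|^2<\infty$, and the intensities are bounded. Dynkin's formula for $v_{I_t}(X_t)\ge0$ thus yields
\[
\lambda_0J_T^{\gamma/\sqrt{\lambda_0}}\le v_i(x)\le e^\delta W_i^\gamma(x).
\]
As $J_T^\gamma$ is nonincreasing in $\gamma$, the claim holds for every positive $\lambda\le e^{-\delta}\lambda_0$.
\end{proof}

\begin{theorem}[Exact Riccati duality]\label{thm:dual}
For every arena and every plant satisfying Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] $\gamma^*=\sup_L\gamma(L)$, where both sides may be infinite. Every level above $\gamma^*$ is attained by a feedback of the form \eqref{eq:fb}.
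\item[(ii)] $V^\gamma=W^\gamma$ for every $\gamma>\gamma_\infty$.
\item[(iii)] If $\gamma_\infty<\infty$, then $\gamma_\infty=\sup_L\gamma_\infty(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with two observations.

First, suppose $V^\gamma$ is finite. Apply Lemma~\ref{lem:lower} at the vectors of an orthonormal basis. The traces of all flows are then bounded, uniformly in time and in the lift. So every $P^\gamma$ exists, these families have a common bound, and $W^\gamma\le V^\gamma$.

Second, suppose the families $P^\gamma$ have a common bound. Their quadratic forms are equi-Lipschitz on the unit sphere. By compactness, finitely many lifts approximate $W^\gamma$ to within any given $\delta$. Proposition~\ref{prop:fb} applies to their disjoint union, with $\lambda$ as close to $1$ as we wish.

(i) The first observation and \eqref{eq:level} give $\sup_L\gamma(L)\le\gamma^*$. If $\gamma>\sup_L\gamma(L)$, then $W^\gamma_i(x)\le\gamma^2|x|^2$. By the second observation, a feedback \eqref{eq:fb} attains $\gamma/\sqrt\lambda$.

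(ii) Take $\gamma_\infty<\gamma_0<\gamma'<\gamma$. Lemma~\ref{lem:flow}(iii) gives $W^{\gamma'}\le W^\gamma/(1-\tau)$, where $\tau\to0$ as $\gamma'\uparrow\gamma$. Apply the second observation at level $\gamma'$, with $\gamma'/\sqrt\lambda\le\gamma$. Then
\[
V^\gamma\le W^{\gamma'}/\lambda\le W^\gamma/(\lambda(1-\tau)).
\]
Let $\lambda\to1$ and then $\gamma'\uparrow\gamma$.

(iii) The first observation gives $\sup_L\gamma_\infty(L)\le\gamma_\infty$. It also gives arbitrarily large levels $\gamma_1$ at which the families $P^{\gamma_1}$ have a common bound. Take $\sup_L\gamma_\infty(L)<\gamma_0<\gamma<\gamma_1$. By Lemma~\ref{lem:flow}(iii), the families $P^\gamma$ also have a common bound. The second observation shows that $V^{\gamma/\sqrt\lambda}$ is finite, so $\gamma_\infty\le\gamma$.
\end{proof}

\begin{remark}[Mixed actions and noise]\label{rem:noise}
The dissipation inequality in Proposition~\ref{prop:fb} is affine in the rates. When the plant depends on the regime only, it therefore also covers mixed attacker actions, as used in \cite{PZ}.

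Additive Brownian noise with constant regime-dependent coefficients can be included as well. The gradient of $v_i$ is Lipschitz, so It\^o's formula adds only a term $O(T)$, independent of $x$, to the upper bound. In Lemma~\ref{lem:lower}, with $X^*$ still the noise-free path, the noise adds a stochastic integral of mean zero. Letting $|x|\to\infty$ there shows that $\gamma^*$ is also the optimal level for the requirement $J_T^\gamma\le\gamma^2|x|^2+O(T)$.
\end{remark}

\begin{remark}[Memory is needed]
Take regimes $0,1,2$, with $B=D=0$, $Q=\Id$, $A_0=-\Id$ and $A_j=-\ell(\Id-E_j)$, where
\[
E_1=\begin{pmatrix}1&2\\0&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\2&1\end{pmatrix}
\]
are projections. Regimes $1$ and $2$ return to $0$ at rate $1$. Regime $0$ is left at rate $1$, and the attacker chooses the destination. As $\ell\to\infty$, the action of a cycle through $j$ on second moments tends to $M\mapsto\frac13E_jME_j^\top$.

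Choosing regime $1$ with a constant probability $q$ gives the limiting spectral radius $\frac16(1+\sqrt{1+60q(1-q)})\le\frac56$. Alternating gives $\frac{16}9$ per pair of cycles. So for large $\ell$ the levels of all constant mixed actions have a common finite bound, although $\gamma^*=\infty$.
\end{remark}

\section{A Universal Chain and Its Dimension-Free Accuracy}\label{sec:univ}

The lift found in Theorem~\ref{thm:dual} depends on the plant, and the compactness argument bounds its size only in terms that grow with $n$. We now remove both dependences.

\subsection{Construction and Comparison}

\begin{definition}[Universal chain]
Fix an integer $m\ge1$. Let $S^0$ be a lift with one state per regime and arbitrary actions. To obtain $S^{k+1}$, keep $S^k$ and add one state for each choice of
\[
i\in\cI,\qquad a\in\cA_i,\qquad(s_1,\dots,s_m)\in(S_i^k)^m,\qquad(t_j)_{j\ne i}\in\prod_{j\ne i}S_j^k .
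\]
This state has action $a$. It jumps to each $s_l$ at rate $1$, counted with multiplicity, and to each $t_j$ at rate $\mu_{aj}$. The lift on $S^{m^2}$ is denoted $\cU_m$.
\end{definition}

Each new state is a graft with $h=1/m$. The construction uses the arena only. For a fixed arena, $\log\log|\cU_m|=O(m^2\log m)$.

From now on $b$ bounds the levels considered, and $C$ depends only on $b$, $c$ and $\Lambda$. The lower bound on the level required by earlier constants comes from \eqref{eq:level}.

\begin{proposition}[Domination of all lifts]\label{prop:dom}
There is $C$ with the following property. Let $\gamma(\cU_m)<\gamma\le b$, let $P$ be the solution $P^\gamma$ of $\cU_m$, and suppose that $m\ge2C$. Put $\lambda=1-C/m$. Then $P^{\gamma/\sqrt\lambda}$ exists for every lift, and
\[
\lambda\,W_i^{\gamma/\sqrt\lambda}(x)\le\max_{s\in S_i^{m^2}}x^\top P_sx\qquad\text{for all }i,x .
\]
\end{proposition}

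\begin{proof}
Put $h=1/m$, $\beta=\gamma^2$ and $M_i^k(x)=\max_{s\in S_i^k}x^\top P_sx$. By \eqref{eq:level}, $M_i^k(x)\le\beta|x|^2$. Let $\lambda_1=1-C_0h\ge\frac12$, where $C_0$ is chosen below. No constant $C$ in Steps 1--3 depends on $C_0$.

Let $L=(S,G)$ be any lift, and let $Z(t)$ be its flow at level $\gamma'=\gamma/\sqrt{\lambda_1}$. We prove by induction on $k\le m^2$ that $Z$ exists on $[0,kh]$ and
\begin{equation}\label{eq:ind}
\lambda_1\,y^\top Z_s(kh)y\le M^k_{i(s)}(y)\qquad(s\in S,\ y\in\mathbb{R}^n).
\end{equation}
The case $k=0$ is clear. Assume \eqref{eq:ind} for some $k<m^2$ and put $t=kh$. Then $\|Z_s(t)\|\le2\beta$.

\emph{Step 1: one time step of an arbitrary lift.} The rates of $L$ within a regime may be arbitrarily large, so we integrate them exactly. Let $G^\circ$ be the generator of those jumps. Then $\dot Z=G^\circ Z+F(Z)$, where
\[
F(Z)_s=\cR^{\gamma'}_{a(s)}(Z_s)+\sum_{s'\notin S_{i(s)}}G_{ss'}(Z_{s'}-Z_s).
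\]
In the norm $\max_s\|Z_s\|$, the map $F$ is bounded and Lipschitz with constant $C$ on the ball of radius $3\beta$. The matrix $e^{rG^\circ}$ is stochastic and preserves regimes.

Put $\bar Z(r)=e^{rG^\circ}Z(t)$. For $m\ge C$, Duhamel's formula shows that $Z$ exists on $[t,t+h]$, stays in that ball, and satisfies $\|Z(t+r)-\bar Z(r)\|\le Ch$. Inserting this estimate into the same formula gives
\[
Z(t+h)=\frac1h\int_0^he^{(h-r)G^\circ}\bigl[\bar Z(r)+hF(\bar Z(r))\bigr]dr+O(h^2),
\]
with a remainder of norm at most $Ch^2$.

Fix $s\in S_i$ and a unit vector $x$. An average does not exceed a maximum, so there are $r\in[0,h]$ and $s'\in S_i$ with
\[
x^\top Z_s(t+h)x\le x^\top\bigl[\bar Z(r)+hF(\bar Z(r))\bigr]_{s'}x+Ch^2 .
\]
Put $a=a(s')$, $R=\lambda_1\bar Z(r)_{s'}$ and $\Phi(\cdot)=\Phi_a(\,\cdot\,;x,(M_j^k(x))_j)$, where $\Phi_a$ is taken at level $\gamma$. The family $\bar Z(r)$ consists of averages within regimes, so it also satisfies \eqref{eq:ind}. Use this in the coupling terms of $F$, and use \eqref{eq:scale} in the Riccati term. We obtain
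\begin{equation}\label{eq:step1}
\lambda_1x^\top Z_s(t+h)x\le x^\top Rx+h\Phi(R)-\frac{C_0}{c}h^2+Ch^2 .
\end{equation}
Moreover $0\le y^\top Ry\le M_i^k(y)$ for all $y$.

\emph{Step 2: matching the gradient.} Let $\mathcal C$ be the convex hull of $\{P_{s''}:s''\in S_i^k\}$. On $\mathbb{R}^n\times\mathcal C$ consider
\[
(y,P')\longmapsto y^\top(P'-R)y+\beta|y-x|^2 .
\]
This function is affine in $P'$. It is convex in $y$, because $R\preceq\beta\Id$. For each $y$ its maximum over $P'$ is nonnegative. By the minimax theorem \cite{Sion}, there is one $\bar P\in\mathcal C$ for which it is nonnegative for all $y$.

Put $E=\bar P-R\preceq\beta\Id$ and take $y=x-Ex/(2\beta)$. This gives
\[
x^\top Ex\ge\frac{|Ex|^2}{2\beta}.
\]
Since $\Phi(P')$ depends only on $P'x$, we have $|\Phi(\bar P)-\Phi(R)|\le C|Ex|$. Therefore
\begin{equation}\label{eq:step2}
x^\top\bar Px+h\Phi(\bar P)-x^\top Rx-h\Phi(R)\ \ge\ \frac{|Ex|^2}{2\beta}-Ch|Ex|\ \ge\ -Ch^2 .
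\end{equation}

\emph{Step 3: sampling.} We use Maurey's empirical method \cite{Pis}. Draw $s_1,\dots,s_m\in S_i^k$ independently, with weights that represent $\bar P$, and put $\hat P=\frac1m\sum_lP_{s_l}$. Then $\E\hat P=\bar P$ and $\E|(\hat P-\bar P)x|^2\le\beta^2/m$. The function $\Phi(P')$ is an affine function of $P'x$ plus a quadratic form of norm at most $C$. Hence
\[
\E\bigl[x^\top\hat Px+h\Phi(\hat P)\bigr]\ge x^\top\bar Px+h\Phi(\bar P)-Ch^2 .
\]
Choose a sample that achieves at least this expectation, and choose states $t_j\in S_j^k$ that attain $M_j^k(x)$. The corresponding graft is a state of $S_i^{k+1}$. Lemma~\ref{lem:graft} and \eqref{eq:step2} give
\[
M_i^{k+1}(x)\ge x^\top Rx+h\Phi(R)-Ch^2 .
\]
If $C_0$ is large enough, this and \eqref{eq:step1} prove \eqref{eq:ind} for $k+1$.

\emph{Step 4: the infinite horizon.} At $k=m^2$ the flow has reached time $m$, and $Z(m)\preceq2\beta\Id$. Lemma~\ref{lem:window} applies with $\lambda_2=1-C/m$. It shows that the solution of $L$ at level $\gamma/\sqrt{\lambda_1\lambda_2}$ exists and is at most $Z(m)/\lambda_2$. With \eqref{eq:ind} this proves the claim for $\lambda=\lambda_1\lambda_2$, and hence for every smaller positive $\lambda$.
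\end{proof}

\begin{theorem}[One chain for all plants]\label{thm:univ}
For all $b,c,\Lambda$ there is $C=C(b,c,\Lambda)$ with the following property. Let $m\ge C$. Take any arena with total rates at most $\Lambda$ and any $c$-bounded plant, of any dimension, and put $\gamma_m=\gamma(\cU_m)$. If $\gamma_m>b$, then $\gamma^*>b$. If $\gamma_m\le b$, then:
\begin{enumerate}
\item[(i)] $\gamma_m\le\gamma^*\le(1+C/m)\,\gamma_m$.
\item[(ii)] Let $P$ be the solution of $\cU_m$ at level $\gamma=(1+m^{-1/3})\gamma_m$. Then
\[
0\le V_i^\gamma(x)-\max_{s:\,i(s)=i}x^\top P_sx\le Cm^{-2/3}|x|^2 .
\]
\item[(iii)] The feedback \eqref{eq:fb} built from this $P$, with $k\ge\max\{2,m\log|\cU_m|\}$, attains the level $(1+Cm^{-1/3})\gamma_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dual} gives $\gamma_m\le\gamma^*$ in all cases. Suppose $\gamma_m\le b$, and use Proposition~\ref{prop:dom} with $2b$ in place of $b$. For $\gamma_m<\gamma\le2b$, every lift has $P^{\gamma/\sqrt\lambda}\preceq(\gamma^2/\lambda)\Id$, so its level is at most $\gamma/\sqrt\lambda$. Theorem~\ref{thm:dual} and the limit $\gamma\downarrow\gamma_m$ give (i).

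For (ii), put $\eta=m^{-1/3}$, $\gamma_0=(1+\eta/2)\gamma_m$ and $\gamma_1=\gamma/\sqrt\lambda$. By (i), $\gamma_0>\gamma^*$ when $m\ge C$. Lemma~\ref{lem:flow}(iii) therefore applies to every lift, with
\[
\tau=\frac{\gamma^{-2}-\gamma_1^{-2}}{\gamma_0^{-2}-\gamma_1^{-2}}\le\frac{1-\lambda}{\gamma^2/\gamma_0^2-1}\le\frac{C}{m\eta}.
\]
Together with Theorem~\ref{thm:dual}(ii) and Proposition~\ref{prop:dom}, this gives
\[
\max_sx^\top P_sx\le V_i^\gamma(x)=W_i^\gamma(x)\le\frac{W_i^{\gamma_1}(x)}{1-\tau}\le\frac{\max_sx^\top P_sx}{\lambda(1-\tau)},
\]
which proves (ii).

For (iii), apply Proposition~\ref{prop:fb} with $\delta=Cm^{-2/3}\ge1/m$ and $W_i^\gamma(x)\le\gamma^2|x|^2$.
\end{proof}

\subsection{Relation to Riccati--Metzler and Max-Plus Methods}

In Lyapunov--Metzler and Riccati--Metzler synthesis \cite{GC}, the Metzler matrix is an unknown. It multiplies the Lyapunov matrices, so the search is bilinear. For adversarial switching, Theorem~\ref{thm:univ} shows that the Metzler matrix can be written down in advance, on an enlarged set of modes. What remains is the convex program \eqref{eq:Y}, whose size is polynomial in $n$ for fixed $m$ and a fixed arena.

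With one regime and $B=0$, the representation $V^\gamma=W^\gamma$ is essentially McEneaney's \cite{McE}. There all players maximize, and deterministic switching signals suffice. Once a minimizing controller is present, a maximum of Riccati forms need not be a supersolution at its corners. Randomization in the lift repairs this, because it supplies the mixed gradients. Steps 2 and 3 above show that $m$ samples per time step are enough in every dimension.

If $B_a$ is constant within each regime, the feedback \eqref{eq:fb} does not use the action. Theorems~\ref{thm:dual} and~\ref{thm:univ} then also cover \emph{unmeasured} switching of $A$, $D$ and $Q$.

\section{Application: The Bilevel Game}\label{sec:bilevel}

We now restore the stabilizer. It has a finite action set $\cA_D$, and the rates $\mu_{aj}(f)$ are affine in its mixed action $f\in\Delta(\cA_D)$. As in the LQ model of \cite{PZ}, the stabilizer does not observe the continuous state. We allow it any finite memory, updated at regime jumps and at the rings of a Poisson clock of fixed rate $\rho\ge0$. Put $\mu_{ai}(f)=\rho$ for $a\in\cA_i$, and assume $\sum_{j\in\cI}\mu_{aj}(f)\le\Lambda$.

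\begin{definition}[Defence]
A \emph{defence} $\cD$ consists of a finite set $Z$, partitioned into nonempty sets $Z_i$ $(i\in\cI)$, mixed actions $f_z\in\Delta(\cA_D)$, and update laws $p_z^j\in\Delta(Z_j)$ for $z\in Z$ and $j\in\cI$. It induces an arena whose regimes are the memory states. At $z\in Z_i$ the attacker has the actions $\cA_i$, with their plant matrices, and the rate to $z'\in Z_j$ is
\[
\nu_{za}(z')=\mu_{aj}(f_z)\,p_z^j(z').
\]
Jumps from $z$ to itself are ignored.
\end{definition}

The memory is thus public. Let $\gamma^*(\cD)$ and $\cU_m(\cD)$ be the optimal level and the universal chain of the induced arena. The value of the bilevel game is
\[
\Gamma^*=\inf_{\cD}\gamma^*(\cD).
\]
Here the stabilizer and the controller commit, and the attacker and the disturbance respond. The outer objective is the attenuation level itself, in place of the finite-horizon trace cost of \cite{PZ}.

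The infimum runs over automata of all sizes. We reduce it to a finite minimum by identifying memory states with similar near futures, as in finite-depth approximations of labelled Markov processes \cite{DGJP}. Such a reduction controls only a bounded horizon. Lemma~\ref{lem:window} shows that this is enough.

\begin{proposition}[Bounded memory suffices]\label{prop:mem}
Given $b$, $c$ and $\varepsilon\in(0,1]$, there is a finite set $\mathfrak D$ of defences, independent of the plant, with the following property. For every defence $\cD$ there is $\hat\cD\in\mathfrak D$ such that
\[
\gamma^*(\hat\cD)\le(1+\varepsilon)\gamma^*(\cD)
\]
for all $c$-bounded plants, of any dimension, with $\gamma^*(\cD)\le b$.
\end{proposition}

\begin{proof}
An integer $K\ge1$ and a number $\delta>0$ will be chosen at the end. For each finite set $E$, fix a rounding map $p\mapsto[p]$ on $\Delta(E)$ with finite range, such that $\|[p]-p\|_1\le\delta$ and $\operatorname{supp}[p]\subseteq\operatorname{supp}p$.

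\emph{Step 1: the reduced defence.} Let $\tau_0(z)$ be the regime of $z$, and define the \emph{types}
\[
\tau_{k+1}(z)=\bigl(\tau_k(z),\ [f_z],\ ([\tau_kp_z^j])_{j\in\cI}\bigr),
\]
where $\tau_kp$ is the image of $p$ under $\tau_k$. By induction, $\tau_k$ takes values in a finite set $E_k$ that does not depend on $\cD$.

Put $\hat Z=\tau_K(Z)$, and choose a representative $r(\hat z)\in Z$ of each $\hat z\in\hat Z$. Define $\hat\cD$ on $\hat Z$ by
\[
\hat f_{\hat z}=[f_{r(\hat z)}],\qquad\hat p_{\hat z}^j=[\tau_Kp^j_{r(\hat z)}].
\]
Only finitely many defences arise in this way. They form $\mathfrak D$.

Write $\hat z\sim_kz$ if $\tau_k(r(\hat z))=\tau_k(z)$, and suppose this holds for some $k\ge1$. Then $\|\hat f_{\hat z}-f_z\|_1\le\delta$. The images of $\hat p^j_{\hat z}$ and $p_z^j$ in $E_{k-1}$ differ by at most $3\delta$ in $\ell^1$. So, for each action $a$, the images of the rate vectors $\hat\nu_{\hat za}$ and $\nu_{za}$ differ by at most $4\Lambda\delta$. It follows that there is a measure $\chi$ on the pairs $\hat z'\sim_{k-1}z'$ whose marginals are dominated by $\hat\nu_{\hat za}$ and $\nu_{za}$, with missing mass at most $4\Lambda\delta$ in each.

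\emph{Step 2: transferring a lift.} Let $\hat L=(\hat S,\hat G)$ be any lift for $\hat\cD$. Let $\hat G^\circ$ generate those of its jumps that keep the defence's memory fixed. For a state $\hat s$ with memory $\hat z$, let $\pi_{\hat s}(\cdot\mid\hat z')$ be the law of its successor, given a jump to memory $\hat z'\ne\hat z$ of positive rate. Let $\pi_{\hat s}(\cdot\mid\hat z)$ be the point mass at $\hat s$.

We build a lift $L$ for $\cD$. Start from a lift with one state $o_z$ for each $z$. Add all triples $(\hat s,z,k)$ with $1\le k\le K$ and $\hat z\sim_kz$, where $\hat z$ is the memory of $\hat s$. Such a triple has memory $z$ and the action $a$ of $\hat s$. We read $(\hat s',z',0)$ as $o_{z'}$. The triple jumps
\begin{itemize}
\item to $(\hat s',z,k)$ at rate $\hat G^\circ_{\hat s\hat s'}$;
\item to $(\hat s',z',k-1)$ at rate $\chi(\hat z',z')\,\pi_{\hat s}(\hat s'\mid\hat z')$, where $\hat z'$ is the memory of $\hat s'$;
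\item to $o_{z'}$ at the remaining rate $\nu_{za}(z')-\sum_{\hat z'}\chi(\hat z',z')$.
\end{itemize}
The total rate to memory $z'\ne z$ is $\nu_{za}(z')$, so $L$ is a lift for $\cD$.

\emph{Step 3: comparing the flows.} Let $\gamma^*(\cD)<\gamma\le b+1$, and let $P$ and $\hat P$ be the flows of $L$ and $\hat L$ at level $\gamma$. By Theorem~\ref{thm:dual} and \eqref{eq:level}, $P(t)\preceq\gamma^2\Id$ for all $t$. As long as $\hat P(t)\preceq2\gamma^2\Id$, put
\[
e_0=2\gamma^2,\qquad e_k(t)=\max_{\hat s,z}\bigl\|P_{(\hat s,z,k)}(t)-\hat P_{\hat s}(t)\bigr\|\quad(1\le k\le K).
\]
Subtract the two equations. They share the term in $\hat G^\circ$, which Duhamel's formula turns into a stochastic matrix. The Riccati terms differ by at most $Ce_k$. The coupled jumps contribute at most $\Lambda(e_k+e_{k-1})$, and the remaining jumps at most $C\delta$. Hence
\[
e_k(t)\le C\int_0^t(e_k+e_{k-1}+\delta)\,dt' .
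\]
Gr\"onwall's inequality for $\sum_{k=1}^K2^{k-K}e_k$ gives
\[
e_K(t)\le C(2^{-K}+\delta)\,e^{Ct}.
\]
Every state $\hat s$ occurs in the triple $(\hat s,r(\hat z),K)$, so $\hat P(t)\preceq(\gamma^2+e_K(t))\Id$.

Now choose $T$ so that Lemma~\ref{lem:window} applies with $\beta=2(b+1)^2$ and $\lambda=1-\varepsilon/2$. Then choose $K$ and $\delta$ so that $C(2^{-K}+\delta)e^{CT}\le\varepsilon\kappa/4$. These choices depend only on $b,c,\Lambda,\varepsilon$. Since $\kappa\le\gamma^2$, a continuity argument shows that $\hat P$ exists on $[0,T]$ and is at most $(1+\varepsilon/4)\gamma^2\Id$ there. Lemma~\ref{lem:window} and \eqref{eq:level} give
\[
\gamma(\hat L)\le\gamma\sqrt{\frac{1+\varepsilon/4}{1-\varepsilon/2}}\le(1+\varepsilon)\gamma .
\]
Take the supremum over $\hat L$, apply Theorem~\ref{thm:dual}, and let $\gamma\downarrow\gamma^*(\cD)$.
\end{proof}

\begin{theorem}[Dimension-free solution of the bilevel game]\label{thm:bilevel}
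Fix the regimes, the action sets, the rates, the clock rate $\rho$, and numbers $b$, $c$ and $\varepsilon\in(0,1]$. There are an integer $m$ and a finite set $\mathfrak D$ of defences with the following property. For a $c$-bounded plant of any dimension, put
\[
\hat\gamma=\min_{\cD\in\mathfrak D}\gamma\bigl(\cU_m(\cD)\bigr).
\]
If $\min\{\Gamma^*,\hat\gamma\}\le b$, then
\[
\frac{\hat\gamma}{1+\varepsilon}\le\Gamma^*\le(1+\varepsilon)\hat\gamma .
\]
In that case a minimizing defence, together with the feedback of Theorem~\ref{thm:univ}(iii), attains the level $(1+\varepsilon)\hat\gamma$ against all attacks.
\end{theorem}

\begin{proof}
Take $\mathfrak D$ from Proposition~\ref{prop:mem} with the bound $2b+1$. Take $m$ so large that Theorem~\ref{thm:univ}, with the bound $2b$, has $Cm^{-1/3}\le\varepsilon$. Its constant does not depend on the number of regimes, so one $m$ serves all defences.

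If $\hat\gamma\le2b$, Theorem~\ref{thm:univ} provides the stated feedback, and so $\Gamma^*\le(1+\varepsilon)\hat\gamma$. If $\Gamma^*\le2b$, every defence with $\gamma^*(\cD)\le2b+1$ satisfies
\[
\hat\gamma\le\gamma\bigl(\cU_m(\hat\cD)\bigr)\le\gamma^*(\hat\cD)\le(1+\varepsilon)\gamma^*(\cD),
\]
and so $\hat\gamma\le(1+\varepsilon)\Gamma^*$. If either of $\Gamma^*$ and $\hat\gamma$ is at most $b$, these two implications show that both are at most $2b$. Both conclusions follow.
\end{proof}

\begin{remark}[Scope]
The two outer players are not symmetric. By Theorem~\ref{thm:dual}, observing the state does not help the attacker. It can help the stabilizer. If $B=0$ and all $A_a$ are traceless, the state transition matrix has determinant one, so every state-blind defence has infinite level. Yet state-dependent switching between a planar rotation and $\operatorname{diag}(1,-1)$ can steer every state to the stable axis. Theorem~\ref{thm:bilevel} makes no claim about stabilizers that observe the state, or about the limit $\rho\to\infty$.
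\end{remark}

\section{Conclusion}\label{sec:conc}

With full state information and positive definite state weights, coupled Riccati equations describe the LQ game against a fully informed switching attacker exactly, once the regime is enlarged by a finite random memory and the supremum is taken over such enlargements. For bounded data and bounded level, one enlargement serves all plants in all dimensions to a prescribed accuracy. The same holds for the bilevel game against state-blind finite-memory stabilizers with a fixed clock rate, using a finite list of enlargements.

The chain $\cU_m$ has doubly exponential size in a power of $m$, and our bound on $\mathfrak D$ is larger still. These results remove the dependence on the dimension but do not give a practical algorithm. The smallest size of a universal chain, output feedback, and stabilizers that observe the state remain open.

\end{document}
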